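# A Cubic Law for Time-Invariant Primal-Dual Algorithms on Nonconvex Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a primal-dual iteration that never changes its parameters can solve linearly constrained nonconvex nonsmooth problems exactly, and how fast. The objective is the sum of a smooth and a convex function, both Lipschitz and nonnegative. The variable is either free or confined to a compact convex set satisfying Slater's condition.

If the primal step is *cubic* in the proximal residual, with a gain set from a bound on the multipliers, the KKT residual tends to zero on every such problem. Accuracy $\epsilon$ is reached in $O(\epsilon^{-4})$ iterations, with no polyhedrality assumption, schedule or target accuracy. A zeroth-order version using two noise-free function values per iteration has the same leading order.

For a free variable we prove two converses. First, $\Omega(\epsilon^{-4})$ iterations are necessary in a class of smooth, time-invariant, single-loop feedback methods with exponentially fading memory and a nonvanishing dual step. Second, on a Baire-generic problem, our algorithm with any exponent in $[1,3)$ in place of $3$, and with any parameters, fails from an open set of starting points.

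## I. Introduction

This paper concerns the problem
$$\min_{x\in X}\ f(x)+h(x)\qquad\text{s.t.}\quad Ax=b, \tag{1}$$
where $A\in\mathbb R^{M\times N}$, the set $X\subseteq\mathbb R^N$ is closed and convex, $f$ is smooth and may be nonconvex, and $h$ is convex and may be nonsmooth.

Kazemi and Wang [1] proposed the zeroth-order method PZO-PDA for (1). They sought a single loop with fixed parameters that reaches exact stationary points. Their dual update is damped:
$$\lambda^{r+1}=(1-\rho\gamma)\lambda^r+\rho(Ax^{r+1}-b).$$
A fixed point therefore satisfies $Ax-b=\gamma\lambda$, and is infeasible unless $\lambda=0$. Choosing $\gamma=O(1/R)$ ties the method to a horizon $R$. It also makes the constant $V$ in their $O(V/R)$ bound at least of order $R$. Their analysis thus leaves open whether a fixed single-loop iteration can solve (1), and at what rate.

### A. Related Work

Existing guarantees are of two kinds. The first keeps the parameters fixed and restricts the problem. The smoothed proximal augmented Lagrangian method needs $O(\epsilon^{-2})$ iterations when $h=0$ and $X$ is polyhedral [3]. The same holds when $X$ is given by smooth inequalities satisfying Slater's condition and a constant rank condition [4].

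The second kind treats general convex terms and lets the parameters depend on accuracy or time. It includes the damped method [2] on which [1] is built, inner-loop methods with complexity $\tilde O(\epsilon^{-5/2})$ [5], and splitting with horizon-dependent or vanishing steps [6], [7]. The exponent $5/2$ also governs game stationarity in nonconvex-concave minimax problems [10].

The closest precursor of our algorithm is smoothed gradient descent-ascent [8], which uses a relaxation of order $\epsilon^2$ and needs $O(\epsilon^{-4})$ iterations. Li et al. [9] show that this bound is tight for that choice of parameters, and obtain asymptotic convergence by adding a vanishing dual perturbation. Our rule replaces the target accuracy by the current residual. Our potential function and dual error estimate are adapted from [3], [4], [8].

Nonconvergence is known for particular augmented Lagrangian schemes [11] and for broad classes of algorithms on nonconvex-nonconcave games [12]. Arjevani and Shamir [13] showed that time invariance slows oblivious methods in smooth convex minimization. We view algorithms as feedback systems, following [14], and allow the feedback to be nonlinear. Our hard instance realizes a piecewise linear FitzHugh–Nagumo oscillator of the type studied in [15].

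### B. Contributions and Paper Organization

Section II introduces a cubic primal-dual algorithm (CPDA). Section III proves that its KKT residual tends to zero under Assumptions A1–A3, with complexity $O(\epsilon^{-4})$. We know of no earlier single-loop method whose fixed, accuracy-independent parameters give exact convergence in this generality.

Section IV proves two converses for $X=\mathbb R^N$.

- Theorem IV.3 shows that $\epsilon^{-4}$ is optimal among the feedback methods defined by F1–F3. This class contains CPDA, the undamped first-order form of PZO-PDA, the method of [3], [4], and Davis–Yin splitting [17].
- Theorem IV.4 shows that CPDA with any exponent in $[1,3)$ has an open set of nonconvergent runs on a Baire-generic problem, even if its parameters are tuned to that problem.

The lower bound does not cover schedules, accumulators, inner loops or nonsmooth switching rules. The paper is theoretical and reports no experiments.

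### C. Notation

Let $H=h+\iota_X$, where $\iota_X$ is $0$ on $X$ and $+\infty$ elsewhere, and let
$$\operatorname{prox}_H^\beta(y)=\arg\min_x\ H(x)+\tfrac\beta2\|x-y\|^2.$$
We write $\Pi$ for the orthogonal projector onto $\ker A$, and $\sigma$ for the smallest nonzero singular value of $A$. Stationarity is measured by
$$\operatorname{Res}(x)=\max\big\{\operatorname{dist}\big(0,\Pi(\nabla f(x)+\partial H(x))\big),\ \|Ax-b\|\big\}.$$
Thus $\operatorname{Res}(x)\le\epsilon$ exactly when some multiplier makes $x$ an $\epsilon$-KKT point.

## II. Algorithm Development

The algorithm maintains an anchor $z^r$ and a multiplier $\lambda^r$. It takes an undamped dual step and moves the anchor toward a proximal gradient point.

> **Algorithm 1 (CPDA)**
>
> **Input:** $z^0$; $\lambda^0\in\operatorname{range}A$; $\beta,\rho,\alpha>0$; $\bar\theta\in(0,1]$; $P\in\{\Pi,I\}$; exponent $p=3$.
>
> For $r=0,1,\dots$, obtain an estimate $g^r$ of $\nabla f(z^r)$ and set
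> $$x^r=\operatorname{prox}_H^\beta\big(z^r-(g^r+A^T\lambda^r)/\beta\big),\qquad d^r=x^r-z^r,$$
> $$\lambda^{r+1}=\lambda^r+\rho(Ax^r-b),$$
> $$z^{r+1}=z^r+\theta_rPd^r,\qquad \theta_r=\min\{\bar\theta,\ \alpha\|d^r\|^{p-1}\}.$$

For small $d^r$ the primal step is $\alpha\|d^r\|^2Pd^r$. A constant step corresponds to $p=1$. We take $p=3$ except in Theorem IV.4.

We make the following assumptions, with $L,K,G>0$.

- **A1.** $f\ge0$, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|\le K$ on $\mathbb R^N$.
- **A2.** $h\ge0$ is convex and $G$-Lipschitz on $\mathbb R^N$.
- **A3.** $A\ne0$, $b\in\operatorname{range}A$, and one of the following holds:
  - (a) $X=\mathbb R^N$;
  - (b) $X$ is compact and convex, has diameter $D_X$, and contains a ball of radius $\varrho>0$ about a point $\bar x$ with $A\bar x=b$.

With $P=\Pi$, we start from the projection of a point of $X$ onto $\{Az=b\}$, so that $Az^r=b$ for all $r$. In case (b) we also allow $P=I$ with $z^0\in X$, which needs no projection onto $\ker A$.

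We require $\|g^r\|\le K$ and put $\zeta_r=\|g^r-\nabla f(z^r)\|$. Projecting an estimate onto the ball of radius $K$, denoted $[\cdot]_K$, never increases its error.

When exact values of $f$ are available, the estimator can also be time-invariant. Let $g^0$ be the projected coordinate forward-difference gradient with radius $\mu_0=1/N$. At each iteration draw an independent uniform unit vector $v$ and set
$$
\begin{aligned}
\mu_{r+1}&=\max\{\|z^{r+1}-z^r\|,\ \mu_r/2\},\\
g^{r+1}&=\Big[g^r+\Big(\frac{f(z^{r+1}+\mu_{r+1}v)-f(z^{r+1})}{\mu_{r+1}}-\langle g^r,v\rangle\Big)v\Big]_K .
\end{aligned}\tag{2}
$$
This is the sketching update of [16], with the difference radius tied to the last step.

## III. Convergence Analysis

Define the surrogate
$$u(x,z)=f(z)+\langle\nabla f(z),x-z\rangle+\tfrac\beta2\|x-z\|^2$$
and the value functions
$$\varphi(z)=\min_{Ax=b}\ u(x,z)+H(x),\qquad \psi(z,\lambda)=\min_x\ u(x,z)+H(x)+\langle\lambda,Ax-b\rangle .$$
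By A3, the first problem has a minimizer $\hat x(z)$ and a multiplier $\hat\lambda(z)\in\operatorname{range}A$.

In case (a), let $D_0=\|A\|(K+G)/\sigma^2$. In case (b), let
$$C_0=(K+G)D_X+2\beta D_X^2,\qquad D_0=\frac{2C_0}{\varrho\sigma}+\rho\|A\|D_X .$$
Fix $D\ge\max\{D_0,\|\lambda^0\|\}$. Throughout this section the parameters satisfy
$$\beta\ge2L,\qquad \rho\le\frac{\beta}{2\|A\|^2},\qquad \bar\theta\le\frac{\rho\sigma^2}{12\beta},\qquad \alpha\le\frac{\rho\beta}{(144D)^2}. \tag{3}$$

We begin with the dual variables.

**Lemma III.1.** *Under A1–A3 and (3), $\|\lambda^r\|\le D$ and $\|\hat\lambda(z^r)\|\le D$ for all $r$.*

*Proof.* All multipliers lie in $\operatorname{range}A$.

In case (a), $\beta d^r=-(g^r+\eta^r+A^T\lambda^r)$ for some $\eta^r\in\partial h(x^r)$, and $Ax^r-b=Ad^r$. Hence
$$\|\lambda^{r+1}\|\le(1-\rho\sigma^2/\beta)\|\lambda^r\|+\rho\|A\|(K+G)/\beta,$$
which gives the first bound. Since $\hat x(z^r)-z^r\in\ker A$, projecting its optimality condition onto $\operatorname{range}A^T$ gives $\|A^T\hat\lambda(z^r)\|\le K+G$.

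In case (b), $z^{r+1}$ is a convex combination of $z^r$ and either $x^r$ or its projection onto $\{Az=b\}$. Thus $\|z^r-\bar x\|\le D_X$. Compare $x^r$ in its subproblem with $\bar x-\varrho A^T\lambda^r/\|A^T\lambda^r\|$, or with $\bar x$ if $\lambda^r=0$. This gives
$$\langle\lambda^r,Ax^r-b\rangle\le C_0-\varrho\sigma\|\lambda^r\|.$$
The same comparison for $(\hat x,\hat\lambda)$ gives $\|\hat\lambda\|\le C_0/(\varrho\sigma)$. Also $\rho\|Ax^r-b\|^2\le C_0$. So $\|\lambda^{r+1}\|\le\|\lambda^r\|$ whenever $\|\lambda^r\|\ge2C_0/(\varrho\sigma)$. Otherwise the norm increases by at most $\rho\|A\|D_X$. ∎

Our potential is
$$V_r=2\varphi(z^r)-\psi(z^r,\lambda^r).$$
Since $u(x,z)\ge f(x)$ and $\psi\le\varphi$, we have $V_r\ge0$. If $z^0$ is feasible for (1) and $\lambda^0=0$, then $V_0\le2(f+h)(z^0)$.

**Lemma III.2.** *Under A1–A3 and (3),*
$$V_{r+1}\le V_r-\frac{\beta}{16}\theta_r\|d^r\|^2-\frac\rho8\|Ax^r-b\|^2+\frac2\beta\zeta_r^2. \tag{4}$$

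The proof is in the Appendix. The exponent arises as follows. An inexact multiplier costs $O(\theta D\|Ax-b\|)$. The dual ascent absorbs all but $O(\theta^2D^2/\rho)$ of this cost. The primal gain $\beta\theta\|d\|^2$ covers the remainder when $\theta$ is a small multiple of $\|d\|^2$.

**Theorem III.3.** *Assume A1–A3 and (3).*

1. *If $\sum_r\zeta_r^2<\infty$, then $\operatorname{Res}(x^r)\to0$, and every limit point of $(x^r,\lambda^r)$ is a KKT pair.*
2. *With exact gradients, for every $\epsilon>0$,*
$$\#\{r:\operatorname{Res}(x^r)\ge\epsilon\}\le V_0\Big(\frac{81\beta^3}{\alpha\epsilon^4}+\frac{36\beta}{\bar\theta\epsilon^2}+\frac{8}{\rho\epsilon^2}\Big).$$

*Proof.* The optimality condition for $x^r$ gives
$$\operatorname{dist}\big(0,\nabla f(x^r)+\partial H(x^r)+A^T\lambda^r\big)\le\tfrac32\beta\|d^r\|+\zeta_r. \tag{5}$$
Summing (4) yields
$$\sum_{r<R}\Big(\frac\beta{16}\theta_r\|d^r\|^2+\frac\rho8\|Ax^r-b\|^2\Big)\le V_0+\frac2\beta\sum_{r<R}\zeta_r^2. \tag{6}$$
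In part 1 it follows that $d^r\to0$ and $Ax^r-b\to0$. Now use (5) and the closed graph of $\partial H$.

In part 2, $\operatorname{Res}(x^r)\ge\epsilon$ forces $\|d^r\|\ge2\epsilon/(3\beta)$ or $\|Ax^r-b\|\ge\epsilon$. The corresponding summand in (6) is then at least
$$\min\Big\{\frac{\alpha\epsilon^4}{81\beta^3},\ \frac{\bar\theta\epsilon^2}{36\beta},\ \frac{\rho\epsilon^2}8\Big\}.\qquad∎$$

**Corollary III.4.** *Assume A1–A3 and (3).*

1. *Use estimator (2) and $\bar\theta=\min\{\rho\sigma^2/(12\beta),\,1/(80N^2)\}$. Then $\operatorname{Res}(x^r)\to0$ almost surely, and*
$$\mathbb E\,\#\{r:\operatorname{Res}(x^r)\ge\epsilon\}=O(\epsilon^{-4}+N^2\epsilon^{-2}).$$
*The constant depends only on $V_0,L,\beta,\rho,\alpha,\sigma$.*
2. *Use any estimator with $\mathbb E\zeta_r^2=O(1/R)$, which is the accuracy budgeted in [1]. For an independent uniform index $j\in\{0,\dots,R-1\}$,*
$$\mathbb E\|Ax^j-b\|^2=O(R^{-1}),\qquad \mathbb E\operatorname{Res}(x^j)^2=O(R^{-1/2}).$$

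*Proof.* Put $s_r=\|z^{r+1}-z^r\|$. Before projection, the new error in (2) is $(I-vv^T)(g^r-\nabla f(z^{r+1}))$ plus a multiple of $v$ of length at most $L\mu_{r+1}/2$. These two vectors are orthogonal. Conditionally on the past,
$$\mathbb E\zeta_{r+1}^2\le\Big(1-\frac1N\Big)(\zeta_r+Ls_r)^2+\frac{L^2\mu_{r+1}^2}4\le\Big(1-\frac1{2N}\Big)\zeta_r^2+2NL^2s_r^2+\frac{L^2\mu_{r+1}^2}4 .$$
We also have $\mu_{r+1}^2\le s_r^2+\mu_r^2/4$, $\zeta_0^2\le L^2/(4N)$ and $s_r^2\le\bar\theta\theta_r\|d^r\|^2$. Summation gives
$$\sum_{r<R}\mathbb E\zeta_r^2\le2L^2+5N^2L^2\sum_{r<R}\mathbb Es_r^2\le2L^2+\frac{\beta^2}{64}\sum_{r<R}\mathbb E\,\theta_r\|d^r\|^2 .$$
Insert this in (6) and absorb the last sum on the left. The sums of $\theta_r\|d^r\|^2$, $\|Ax^r-b\|^2$ and $\zeta_r^2$ then have expectations bounded independently of $R$ and $N$. Part 1 follows from (5), as in the theorem.

For part 2, combine (5), (6), Jensen's inequality and
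$$\|d^r\|^2\le\theta_r\|d^r\|^2/\bar\theta+(\theta_r\|d^r\|^2/\alpha)^{1/2}.\qquad∎$$

## IV. Hardness Results

In this section $X=\mathbb R^N$ and gradients are exact. Until Section IV-D we take $N=2$ with the constraint $x_2=0$, and identify a feasible anchor with its first coordinate.

### A. Feedback Methods

A *feedback method* has a state $(z,\lambda,m)$, where $Az=b$ and the memory $m$ has any finite dimension. Given fixed matrices $Q\succ0$, $B_1$ and $B_2$, it computes
$$g=\nabla f(z+B_1m),\qquad x=\arg\min_y\ h(y)+\langle g+A^T\lambda+B_2m,y\rangle+\tfrac12(y-z)^TQ(y-z). \tag{7}$$
Let $\eta\in\partial h(x)$ be the subgradient in the optimality condition of (7). The observed residual is
$$e=(e_1,e_2)=(g_1+\eta_1,\ x_2).$$
The method then updates
$$z^+=z+\Gamma_z(e,m),\qquad \lambda^+=(1-\gamma(e,m))\lambda+\Gamma_\lambda(e,m),\qquad m^+=\Gamma_m(e,m).$$
Since $x-z$ is a linear function of $(e,m)$, updates written in terms of $x-z$ are included. We impose three conditions, all only near $(e,m)=0$.

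- **F1 (smoothness).** $\Gamma=(\Gamma_z,\Gamma_\lambda,\Gamma_m)$ has a Lipschitz derivative and $\Gamma(0)=0$. The optional damping satisfies $0\le\gamma(e,m)=O(\|e\|^2+\|m\|^2)$.
- **F2 (fading memory).** $J=\partial_m\Gamma_m(0)$ has spectral radius less than one.

By F2, the equation $m=\Gamma_m(e,m)$ has a unique small solution $m^*(e)$. The *steady response* $\Phi(e)=(\Gamma_z,\Gamma_\lambda)(e,m^*(e))$ has a Lipschitz derivative.

- **F3 (primal-dual structure).** $\Phi_z(0,e_2)=0$, $\Phi_\lambda(e_1,0)=0$, and $\rho_0:=\partial_{e_2}\Phi_\lambda(0)>0$.

Condition F3 says that, in steady state, each variable rests when its own residual vanishes and the dual step size is positive. It puts no lower bound on the primal step.

The following are feedback methods.

- CPDA with $P=\Pi$ and Davis–Yin splitting, neither of which uses memory.
- The undamped first-order form of PZO-PDA with a scalar proximal term. Its memory is the previous constraint violation.
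- The method of [3], [4] with its stated parameters. Its memory consists of the second coordinates of its two primal sequences and the difference of their first coordinates.

### B. An Oscillator

Let $\chi$ be the odd function given for $U\ge0$ by
$$\chi(U)=\begin{cases}U,&0\le U\le10,\\ 200-19U,&10\le U\le20,\\ -180,&U\ge20.\end{cases}$$
Define the compact annulus
$$\mathcal T=\{|U|\le20,\ |Y|\le100\}\setminus\{|U-Y|<2,\ |Y|<6\}.$$

**Lemma IV.1.** *On $\mathcal T$ we have $\max\{|Y-\chi(U)|,|U-Y/4|\}>1$. Moreover, a step $(\delta U,\delta Y)$ from $(U,Y)\in\mathcal T$ lands in the interior of $\mathcal T$ provided that:*

1. *$|\delta U|,|\delta Y|\le1/4$;*
2. *$(U-Y/4)\,\delta Y>0$ if $|U-Y/4|\ge2$;*
3. *$\operatorname{sgn}(\chi(U)-Y)\,\delta U>|\delta Y|$ if $|Y-\chi(U)|\ge2$.*

*Proof.* If both quantities are at most $1$, then $3|U|\le|4U-\chi(U)|\le5$. Hence $|U-Y|\le1$ and $|Y|\le8/3$, so the point is not in $\mathcal T$.

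Suppose a step lands in the closure of the removed parallelogram. Before the step, $|U-Y|\le2.5$ and $|Y|\le6.25$, so $\chi(U)=U$. If $|U-Y|\ge2$, condition 3 makes $|U-Y|$ increase strictly. Otherwise $|Y|\ge6$ and $\operatorname{sgn}(Y)(U-Y/4)\ge2$, so $|Y|$ increases strictly. Both cases are contradictions.

If $|U|\ge19.75$, then $\operatorname{sgn}(U)(Y-\chi(U))\ge75$, so $|U|$ decreases. If $|Y|\ge99.75$, then $\operatorname{sgn}(Y)(U-Y/4)\le-4$, so $|Y|$ decreases. The step therefore lands in the open outer box. ∎

For $\Lambda,\kappa,\epsilon>0$, put $\xi=\epsilon/\kappa$ and $\tau=\epsilon^2/(\kappa\Lambda)$. Define $f_\epsilon(x_1)$ and $h_\epsilon(x_1,x_2)$ by
$$
\begin{aligned}
f_\epsilon'(x_1)&=-\epsilon\,\chi(x_1/\xi),\qquad \min f_\epsilon=0,\\
h_\epsilon(x)&=\max_{|\nu|\le200\Lambda}\Big\{\nu\Big(\frac{\epsilon x_1}\Lambda-x_2\Big)-\frac{\tau\nu^2}{8\Lambda}\Big\}.
\end{aligned}\tag{8}
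$$
The function $f_\epsilon$ is a double well whose derivative is $19\kappa$-Lipschitz and bounded by $180\epsilon$. The function $h_\epsilon\ge0$ is a Huber function of a linear form. It is convex, differentiable, and $300\Lambda$-Lipschitz for $\epsilon\le\Lambda$.

**Lemma IV.2.** *Fix $Q,B_1,B_2,\Lambda$ and a constant $C_1$. Let $\kappa\le1$, and let $\epsilon$ be sufficiently small in terms of these quantities. Suppose $(U,Y)\in\mathcal T$ and*
$$|z-\xi U|+|\lambda-\Lambda Y|+\|m\|\le C_1\epsilon .$$
*Then (7), applied to (8), gives $\|x-z\|=O(\epsilon)$, $|e_1|\le380\epsilon$, and*
$$e_1=\epsilon\big(Y-\chi(U)+O(\kappa)\big),\qquad e_2=\tau\big(U-Y/4+O(\kappa)\big). \tag{9}$$
*The expansion for $e_1$ also holds for $\partial_1(f_\epsilon+h_\epsilon)(x)$. On these states, $e$ is an $O(\kappa)$-Lipschitz function of $(z,\lambda,m)$. The implied constants do not depend on $\kappa$ or $\epsilon$, and all statements are uniform for $Q$ in a compact set of positive definite matrices.*

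The proof is in the Appendix.

### C. The Optimal Rate

**Theorem IV.3.** *Fix $L,K,G,\Delta>0$ and a feedback method satisfying F1–F3. There is $c>0$ such that, for every sufficiently small $\epsilon$, there are a planar problem satisfying A1–A2 and a feasible $z^0$ with $(f+h)(z^0)\le\Delta$ for which the run from $(z^0,0,0)$ has*
$$\operatorname{Res}(x^r)\ge\epsilon\qquad\text{for all }r\le c\,\epsilon^{-4}.$$
*With Theorem III.3, the optimal complexity of feedback methods on this class is therefore $\Theta(\epsilon^{-4})$.*

*Proof.* Define the downhill speed on a slope $s$ by
$$\operatorname{sp}(s)=-\operatorname{sgn}(s)\,\Phi_z(s,0).$$
We show that a method faster than cubic is trapped by (8). Any other method is slow on a ramp.

*Step 1: removing the linear effect of memory.* Choose a norm on $m$ in which $\Gamma_m(e,\cdot)$ is a contraction near the origin, with factor $q<1$. Set
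$$S=\partial_m(\Gamma_z,\Gamma_\lambda)(0)\,(I-J)^{-1},\qquad w=(z,\lambda)+Sm .$$
The map $(\Gamma_z,\Gamma_\lambda)+S(\Gamma_m-m)$ equals $\Phi(e)$ at $m=m^*(e)$, and its $m$-derivative vanishes at the origin. By F1,
$$w^+-w=\Phi(e)-(0,\gamma\lambda)+O\big((\|e\|+\|m\|)\,\|m-m^*(e)\|\big). \tag{10}$$
By F3, the Jacobian of $\Phi$ at $0$ is $\operatorname{diag}(-a,\rho_0)$ for some $a\in\mathbb R$.

*Step 2: a fast method is trapped.* We claim that there are $C_*,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and
$$\operatorname{sp}(s)\ge C_*\epsilon^3\qquad\text{whenever }\epsilon\le|s|\le400\epsilon, \tag{11}$$
then $\inf_r\operatorname{Res}(x^r)>0$ on an admissible problem. For small $\epsilon$, (11) excludes $a<0$.

Use (8) with $\Lambda=G/300$ and $19\kappa\le L$, and start from $z^0=5\xi$. For fixed $\kappa$ and small $\epsilon$, this problem is admissible. Put $(U,Y)=(w_1/\xi,w_2/\Lambda)$. Its initial value $(5,0)$ is interior to $\mathcal T$. We prove by induction that $(U,Y)$ remains in $\mathcal T$.

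As long as all earlier residuals satisfy $\|e\|\le400\epsilon$, contraction gives $\|m\|=O(\epsilon)$ with a constant independent of $\kappa$. Lemma IV.2 then applies. Since $\tau=o(\epsilon)$, the current residual also satisfies $\|e\|\le400\epsilon$. From (9), (10) and $\epsilon^2=\kappa\Lambda\tau$ we obtain
$$\delta U=O(\kappa),\qquad \delta Y=\frac{\rho_0\tau}{\Lambda}\big(U-Y/4+O(\kappa)\big). \tag{12}$$

Let $n_r=\|m^{r+1}-m^r\|$. The Lipschitz statement of Lemma IV.2 gives, for consecutive states in $\mathcal T$,
$$n_{r+1}\le q\,n_r+O(\kappa)\big(n_r+\|w^{r+1}-w^r\|\big). \tag{13}$$

Now fix $\kappa$ so small that the $O(\kappa)$ errors in Lemma IV.2 and (12) are at most $1/4$, and the total coefficient of $n_r$ in (13) is at most some $q'\in(0,1)$. From here on, constants may depend on $\kappa$ but not on $\epsilon$ or $C_*$.

Conditions 1 and 2 of Lemma IV.1 follow from (12), which also gives $|\delta Y|=O(\epsilon^2)$. To check condition 3, suppose $|Y-\chi(U)|\ge2$. Then $|e_1|\ge\epsilon$, and $e_1$ has the sign of $Y-\chi(U)$.

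If $a>0$, then (10) gives $w_1^+-w_1=-ae_1+O(\epsilon^2)$. Hence, for small $\epsilon$,
$$-\operatorname{sgn}(e_1)\,\delta U\ge a\kappa/2>|\delta Y|.$$

If $a=0$, then (10) gives $\|w^+-w\|=O(\epsilon^2)$ at every step. By (13),
$$\|m^r-m^*(e^r)\|\le\frac{n_r}{1-q}=O\big(\epsilon^2+\epsilon(q')^r\big).$$
This is $O(\epsilon^2)$ after $O(\log(1/\epsilon))$ steps. During those steps $(U,Y)$ moves by $O(\epsilon\log(1/\epsilon))$, so it stays near $(5,0)$.

Since $\partial_{e_2}\Phi_z$ is Lipschitz and vanishes at $0$,
$$\Phi_z(e)=\Phi_z(e_1,0)+O(\epsilon|e_2|)=\Phi_z(e_1,0)+O(\epsilon^3).$$
At all later steps, (10) and (11) therefore give
$$-\operatorname{sgn}(e_1)\,\delta U\ge\kappa\big(C_*-O(1)\big)\epsilon^2>|\delta Y|,$$
provided $C_*$ is large enough.

The induction is complete. The first assertion of Lemma IV.1, together with Lemma IV.2, gives $\operatorname{Res}(x^r)\ge3\tau/4$ for every $r$. This proves the claim.

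*Step 3: a slow method is slow on a ramp.* If (11) holds for some $\epsilon\le\epsilon_0$, the problem of Step 2 proves the theorem for all sufficiently small accuracies. Otherwise, for each $\epsilon\le\epsilon_0$ there is $s$ with $\epsilon\le|s|\le400\epsilon$ and $\operatorname{sp}(s)<C_*\epsilon^3$. Take $z^0=0$ and
$$f(x)=\min_{t\in\mathbb R}\Big\{\max(\Delta+st,0)+\frac L2(t-x_1)^2\Big\},\qquad h(x)=G|x_2| .$$
This problem is admissible for small $\epsilon$, and $\partial_1f(x)=s$ wherever $\Delta+sx_1\ge s^2/L$.

While the evaluation points remain in that region and $\lambda,m=O(\epsilon)$, problem (7) has $x_2=0$, $x_1-z=O(\epsilon)$ and $e=(s,0)$. Indeed, the subgradient component needed for $x_2=0$ is $O(\epsilon)$, so it lies in $(-G,G)$.

Along such a run, $m^r-m^*(s,0)=O(\epsilon q^r)$. Using $\Phi_\lambda(s,0)=0$ and summing the updates gives
$$|\lambda^r|=O(\epsilon),\qquad -\operatorname{sgn}(s)z^r\le rC_*\epsilon^3+O(\epsilon).$$
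By induction, these conditions persist for $r\le\Delta/(800C_*\epsilon^4)$. During this time $\operatorname{Res}(x^r)=|s|\ge\epsilon$. ∎

### D. Smaller Exponents Fail on Typical Problems

Theorem IV.3 chooses the problem after the method. We now reverse the order.

Fix any $A$ with $0<\operatorname{rank}A<N$ and any $b\in\operatorname{range}A$. Let $\mathcal P$ be the set of pairs $(f,h)$ satisfying A1–A2, with the topology of locally uniform convergence. It is closed in $C(\mathbb R^N)^2$, hence completely metrizable.

**Theorem IV.4.** *There is a dense $G_\delta$ subset of $\mathcal P$ on which the following holds. For all $p\in[1,3)$, $\beta,\rho,\alpha>0$ and $\bar\theta\in(0,1]$, Algorithm 1 with $P=\Pi$ has a nonempty open set of starting points in $\{Az=b\}\times\operatorname{range}A$ from which the iterates are bounded and*
$$\inf_r\operatorname{Res}(x^r)>0 .$$

*Proof.* Call a nonempty compact set of states a *trap* if one iteration maps it into its interior and $\operatorname{Res}(x)>0$ at each of its states.

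The iteration is jointly continuous in the problem, the parameters and the state, and the residual is jointly lower semicontinuous. Having a trap is therefore an open condition on the problem and the parameters. For a compact set $\mathcal K$ of parameters, it follows that
$$\mathcal O_{\mathcal K}=\{(f,h)\in\mathcal P:\text{ every parameter choice in }\mathcal K\text{ has a trap}\}$$
is open. The parameter space is a countable union of compact sets. By Baire's theorem, it suffices to show that each $\mathcal O_{\mathcal K}$ is dense.

*Step 1: flattening near a solution.* Given $(f,h)$ and a small $t>0$, put
$$f_1=(1-t)f+t,\qquad h_1=(1-t)h+tG\|\cdot\|/2.$$
The bounds $L,K,G$ now hold with slack, and the problem has a minimizer $x^*$. Choose $\eta^*\in\partial h_1(x^*)$ and $\lambda^*\in\operatorname{range}A$ with $\nabla f_1(x^*)+\eta^*+A^T\lambda^*=0$.

Use orthonormal coordinates centered at $x^*$ in which $A^TA=\operatorname{diag}(\sigma_i^2)$, with $\sigma_1=0$ and $\sigma_2>0$. Let $l$ be the tangent affine function of $f_1$ at $0$.

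For $t'\ll t$, choose a smooth $\omega:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[t',\infty)$, and satisfies $s|\omega'(s)|+s^2|\omega''(s)|\le t'$. A sufficiently slow transition in $\log s$ has these properties. Set
$$f_2=l+\omega(\|\cdot\|)(f_1-l).$$
We have $|f_1-l|\le L\|x\|^2/2$ and $\|\nabla(f_1-l)\|\le L\|x\|$. So this modification changes the function and its gradient by $O(t')$, and increases the Lipschitz constant of the gradient by at most $3Lt'$. The slack survives, $f_2\ge0$, and $f_2$ is affine near $0$.

*Step 2: inserting the oscillator.* Let $k(s)=\max_{|\nu|\le\Lambda}(\nu s-\epsilon\nu^2/2)$, and define
$$
\begin{aligned}
\tilde f(x)&=f_2(x)+f_\epsilon(x_1),\\
\tilde h(x)&=\max\Big\{h_1(x),\ h_1(0)+t+\langle\eta^*,x\rangle+h_\epsilon(x_1,x_2)+\sum_{i\ge3}k(x_i)\Big\}.
\end{aligned}
$$
Choose $\Lambda$, then $\kappa$, then $\epsilon$ sufficiently small. Then $(\tilde f,\tilde h)\in\mathcal P$. Since $h_1\le\tilde h\le h_1+t+O(\Lambda)\|x\|$, this pair can be made arbitrarily close to $(f,h)$.

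On a ball about $0$ that does not depend on $\Lambda,\kappa,\epsilon$, the function $f_2$ is affine and the second branch of $\tilde h$ is active. Put $y=A^T(\lambda-\lambda^*)$. In that ball the linear terms cancel, and the proximal problem separates into the planar problem (8) and scalar problems for $i\ge3$.

*Step 3: the trap.* Consider the states with
$$(U,Y)=(z_1/\xi,\ y_2/\Lambda)\in\mathcal T,\qquad |z_i|,|y_i|\le\epsilon\quad(i\ge3).$$
Here $z_i=0$ if $\sigma_i>0$, and $y_i=0$ if $\sigma_i=0$. As $\epsilon\to0$, the anchor and the solution of the separated proximal problem tend to $0$. That solution therefore solves the actual proximal problem.

Apply Lemma IV.2 with $Q=\beta I$ and no memory. The steps are
$$\delta U=-\frac{\theta e_1}{\beta\xi},\qquad \delta Y=\frac{\rho\sigma_2^2e_2}{\Lambda}.$$
For small $\kappa$ and $\epsilon$, conditions 1 and 2 of Lemma IV.1 hold, and $|\delta Y|=O(\epsilon^2)$. If $|Y-\chi(U)|\ge2$, then $\delta U$ has the sign required in condition 3 and $\|d\|\ge\epsilon/\beta$. Thus
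$$|\delta U|\ge\frac\kappa\beta\min\{\bar\theta,\ \alpha(\epsilon/\beta)^{p-1}\}.$$
Because $p<3$, this exceeds $|\delta Y|$ for small $\epsilon$, uniformly on $\mathcal K$. Hence $(U,Y)$ moves into the interior of $\mathcal T$.

For $i\ge3$ we have $x_i=\epsilon(\beta z_i-y_i)/(1+\beta\epsilon)$. According as $\sigma_i=0$ or $\sigma_i>0$,
$$z_i^+=\Big(1-\frac{\theta}{1+\beta\epsilon}\Big)z_i\qquad\text{or}\qquad y_i^+=\Big(1-\frac{\rho\sigma_i^2\epsilon}{1+\beta\epsilon}\Big)y_i .$$
Each such coordinate moves into $(-\epsilon,\epsilon)$, since $\theta>0$ whenever $z_i\ne0$.

Finally, Lemmas IV.1 and IV.2 show that $\partial_1(\tilde f+\tilde h)(x)$ and $x_2$ cannot both vanish, so $\operatorname{Res}(x)>0$. The set is therefore a trap for every parameter choice in $\mathcal K$. ∎

Genericity here is topological. It does not conflict with the convergence of constant steps on the regular problems treated in [3], [4].

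## Appendix

### A. Proof of Lemma III.2

Drop the index $r$, and write
$$\delta=\|d\|,\qquad c=Ax-b,\qquad s=\theta Pd,\qquad q=\beta s-\nabla f(z+s)+\nabla f(z).$$
Direct expansion gives, for every $y$,
$$u(y,z+s)-u(y,z)=-\langle q,y-z\rangle+k,$$
where $k=f(z+s)-f(z)-\langle\nabla f(z+s),s\rangle+\frac\beta2\|s\|^2$. Since $\beta\ge2L$, we have $\|q\|\le\frac32\beta\theta\delta$ and $k\le\frac34\beta\theta^2\delta^2$.

Let $x^\circ$ attain $\psi(z,\lambda)$, and put $c^\circ=Ax^\circ-b$. Nonexpansiveness of the proximal map gives $\|x-x^\circ\|\le\zeta/\beta$.

Testing the new constrained problem at $\hat x=\hat x(z)$ gives
$$\varphi(z+s)-\varphi(z)\le-\langle q,\hat x-z\rangle+k .$$
The objective defining $\psi$ is $\beta$-strongly convex and changes by an affine function. Therefore
$$\psi(z+s,\lambda+\rho c)-\psi(z,\lambda)\ge\rho\langle c,c^\circ\rangle-\langle q,x^\circ-z\rangle+k-\frac{\|\rho A^Tc-q\|^2}{2\beta}.$$
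Combining these and using $\rho\|A\|^2\le\beta/2$, we obtain
$$V^+-V\le-\langle q,x^\circ-z\rangle+2\langle q,x^\circ-\hat x\rangle+\Big(k+\frac{\|q\|^2}\beta\Big)-\rho\langle c,c^\circ\rangle+\frac\rho2\|c\|^2. \tag{14}$$
We bound the first four terms in order.

*First term.* For both choices of $P$, $\|(I-P)d\|\le\|c\|/\sigma$. Thus, by (3),
$$\langle q,d\rangle\ge\beta\theta\|Pd\|^2-L\theta\delta^2\ge\tfrac\beta2\theta\delta^2-\tfrac\rho8\|c\|^2 .$$
Hence the first term is at most $-\frac\beta2\theta\delta^2+\frac\rho8\|c\|^2+\frac32\theta\delta\zeta$.

*Second term.* Strong monotonicity and Lemma III.1 give
$$\beta\|x^\circ-\hat x\|^2\le\langle\hat\lambda-\lambda,c^\circ\rangle\le2D\|c^\circ\|.$$
So the second term is at most
$$3\theta\delta\sqrt{2\beta D\|c^\circ\|}\le\tfrac\beta8\theta\delta^2+36\theta D\|c\|+36\theta D\|A\|\zeta/\beta .$$
The cubic rule $\theta\le\alpha\delta^2$ and (3) now yield
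$$36\theta D\|c\|\le\frac\rho8\|c\|^2+\frac{2592\,\theta^2D^2}\rho\le\frac\rho8\|c\|^2+\frac\beta8\theta\delta^2 .$$

*Third term.* Since $\theta\le1/24$, it is at most $3\beta\theta^2\delta^2\le\frac\beta8\theta\delta^2$.

*Fourth term.* It is at most
$$-\rho\|c\|^2+\rho\|A\|\|c\|\zeta/\beta\le-\tfrac78\rho\|c\|^2+\zeta^2/\beta.$$

Substituting these bounds in (14) gives
$$V^+-V\le-\frac\beta8\theta\delta^2-\frac\rho8\|c\|^2+\frac{\zeta^2}\beta+\Big(\frac32\theta\delta+\frac{36\theta D\|A\|}\beta\Big)\zeta .$$
By (3) and $\theta\le\sqrt{\alpha\theta}\,\delta$, the last bracket is at most
$$\Big(\frac{3}{2\sqrt{24}}+\frac1{4\sqrt2}\Big)\sqrt\theta\,\delta\le\frac12\sqrt\theta\,\delta.$$
Finally, $\frac12\sqrt\theta\,\delta\zeta\le\frac\beta{16}\theta\delta^2+\zeta^2/\beta$, which proves (4). ∎

### B. Proof of Lemma IV.2

If $|\nu|<200\Lambda$ and $x_2=\epsilon x_1/\Lambda-\tau\nu/(4\Lambda)$, then $\nu$ attains the maximum in (8), and $\nabla h_\epsilon(x)=(\epsilon\nu/\Lambda,-\nu)$. We seek the solution of (7) in this form, with $x=(z+d_1,e_2)$. The optimality conditions become a linear system in $(d_1,e_2,\nu)$:
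$$
\begin{aligned}
Q_{11}d_1+Q_{12}e_2+\epsilon\nu/\Lambda&=-g_1-(B_2m)_1,\\
Q_{21}d_1+Q_{22}e_2-\nu&=-\lambda-(B_2m)_2,\\
-\epsilon d_1/\Lambda+e_2+\tau\nu/(4\Lambda)&=\epsilon z/\Lambda .
\end{aligned}
$$
Take $\epsilon$ so small that $\tau\le\epsilon\le\kappa$. The coefficient matrix is then within $O(\epsilon)$ of a fixed matrix with determinant $Q_{11}>0$, so its inverse is bounded. The vector $(0,0,\lambda)$ satisfies the system up to $O(\epsilon)$. Hence $d_1$, $e_2$ and $\nu-\lambda$ are all $O(\epsilon)$. In particular $|\nu|<200\Lambda$, so this is the unique solution of (7).

The first coordinates of $x$ and of the gradient evaluation point both equal $\xi(U+O(\kappa))$, and $\nu/\Lambda=Y+O(\kappa)$. Substitute these in
$$e_1=g_1+\frac{\epsilon\nu}\Lambda,\qquad e_2=\frac{\epsilon x_1}\Lambda-\frac{\tau\nu}{4\Lambda}. \tag{15}$$
Since $\chi$ is $19$-Lipschitz and $\epsilon\xi/\Lambda=\tau$, we obtain (9). The same argument applies to $\partial_1(f_\epsilon+h_\epsilon)(x)$. The bound $|e_1|\le380\epsilon$ follows from $|\chi|\le180$ and $|\nu|\le200\Lambda$.

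Finally, $g_1$ is an $O(\kappa)$-Lipschitz function of the state. By the linear system, $x_1$ and $\nu$ are $O(1)$-Lipschitz. Equation (15) then shows that $e$ is $O(\kappa)$-Lipschitz. All bounds are uniform for $Q$ in a compact set of positive definite matrices. ∎
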